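# A Subquadratic Algorithm for Learning Rationalizable Actions at Every Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bandit samples are needed to find an action profile that survives iterated elimination of $\Delta$-dominated actions in an unknown two-player game with $A$ actions per player. The best known bound is $\tilde O(LA/\Delta^2)$, where the number $L$ of elimination rounds can be of order $A$. Wang, Kong, Bai and Jin conjectured that this rate is optimal. We give an algorithm, Filter-and-Certify, that uses $\tilde O(A^{52/27}/\Delta^2)$ samples for every $L$ and every $\Delta$. The conjecture therefore fails by a polynomial factor for two players, however small the margin is. A variant uses $\tilde O(A^{7/4}/\Delta^{17/4})$ samples. We also show that at very small margins a constant fraction of all profiles must be played, and we extend the upper bound to rationalizable coarse correlated equilibria.

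## 1 Introduction

Iterated elimination of dominated actions is one of the basic procedures of game theory. A rational player avoids an action that is worse than another strategy in every circumstance. Once such actions are removed, others become dominated, and the actions that are never removed are called *rationalizable* [3, 12]. In a dominance-solvable game they form the unique Nash equilibrium. Standard learning methods handle this procedure poorly: no-regret dynamics can take exponentially long, and an approximate correlated equilibrium can put all of its mass on eliminated actions [16].

We consider a learner who does not know the payoffs, observes noisy payoffs of the profiles it plays, and must output one rationalizable profile. For $N$ players, $A$ actions per player, dominance margin $\Delta$ and $L$ rounds of elimination, Wang, Kong, Bai and Jin [15] showed that iterating empirical best responses takes $\tilde O(LNA/\Delta^2)$ samples. They proved a lower bound of $\Omega(NA/\Delta^2)$ and conjectured that the minimax sample complexity is $\Theta(LNA/\Delta^2)$.

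With two players, $L$ can be $A-1$. The conjecture then says that nothing is essentially better than estimating all $A^2$ payoffs to accuracy $\Delta$. There are two reasons to expect this. Each new best response may be any one of the $A$ actions, and a single overlooked best response can invalidate every later step.

We overcome these two obstacles separately. First, we predict which actions will soon be best responses by looking at the payoffs they give *to the opponent*. Either a few dominance inequalities confine the observed responses to a small pool of actions, or a large set of actions nearly satisfies every inequality that the observed responses satisfy. In the second case, the best response to that large set is a safe move, and it permanently rules out a fixed fraction of the actions.

Second, we check a long computation inside the pool without checking each step. A fixed-point argument produces many distinct candidate actions, each with a short certificate. Verifying one random certificate advances the elimination by many actions at once.

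Our contributions are as follows.

- We solve an abstract form of the problem, on an $n\times n$ matrix, with $\tilde O(n^{7/4})$ entry queries up to a factor polynomial in the inverse margin (Theorem 2).
- We deduce the sample complexity bound $\tilde O(A^{52/27}/\Delta^2)$ for all two-player games and all margins (Theorem 3). This disproves the conjecture of [15] while keeping the optimal dependence on $\Delta$. The bound extends to rationalizable coarse correlated equilibria.
- We prove that $\Omega(A\min\{A,\Delta^{-1/2}\})$ distinct profiles must be played, even without noise (Theorem 1). Some polynomial dependence on the margin in Theorem 2 is therefore necessary.

## 2 Related Work

**Learning rationalizable actions:** Elimination in a known two-player game takes polynomial time [8]. Wu, Xu and Yao [16] gave the first polynomial guarantee under bandit feedback. The closest work is [15], which improved that guarantee, extended it to equilibria, and posed the conjecture studied here. We know of no published bound that saves a polynomial factor over $A^2/\Delta^2$ uniformly in $\Delta$.

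**Query complexity of equilibria:** Approximate Nash equilibria of two-player games require $A^{2-o(1)}$ queries at a small constant accuracy [6]; see also [5]. Approximate correlated equilibria can be found with nearly linearly many queries, at a cost exponential in the inverse accuracy [4, 13]. Such equilibria need not be rationalizable [16].

**Techniques:** We use the sparsification of mixed strategies from [2, 9] and the halving algorithm [10]. Solving a restricted game and then searching for outside best responses is the double-oracle method [11]. Our alternative between a small pool and a large set is modeled on hard-core and dense-model theorems [7, 14]. Measuring the progress of a random choice by its position in a hidden order goes back to Aldous's work on local search [1].

## 3 Problem Setup and Formulation

The two players have disjoint action sets, each of size at most $A$. For actions $a,b$ of different players, $u(a,b)\in[0,1]$ is the mean payoff of the owner of $a$. We extend $u$, and every other matrix, linearly to distributions.

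At each step the learner chooses a profile and observes a payoff in $[0,1]$ for each player. The observations are drawn from a fixed distribution for that profile, independently of the past. The sample complexity is the number of steps. We do not restrict computation. Unless stated otherwise, $\tilde O$ hides only polylogarithmic factors in the number of actions and in $1/\delta$, where $\delta\in(0,1/2)$ is the failure probability.

**Definition 1** (rationalizability [15]). Fix $\Delta\in(0,1]$ and let $E_0=\emptyset$. An action $a$ belongs to $E_t$ if its owner has a mixed strategy $x$ with $u(x,b)\ge u(a,b)+\Delta$ for every opposing action $b\notin E_{t-1}$. The elimination length is $L=\min\{t:E_{t+1}=E_t\}$. Actions outside $E_L$ are *$\Delta$-rationalizable*, and so is a profile made of such actions.

Define the *rank* $\rho(a)=\min\{t:a\in E_t\}$, with $\rho(a)=\infty$ for rationalizable actions. We use the convention $\infty+1=\infty$. The sets $E_t$ increase, so every action $a$ of finite rank has a mixed strategy $x_a$ such that

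$$
u(x_a,b)\ge u(a,b)+\Delta\quad\text{for all opposing } b \text{ with }\rho(b)\ge\rho(a). \tag{1}
$$

Long eliminations occur at every margin $\Delta\le 1/2$. Label each player's actions $1,\dots,A$. Set $u(A,b)=1/2$, and set $u(a,b)=\mathbf 1\{a=b+1\}$ for $a<A$. An action $a<A$ is a best response while the opponent's action $a-1$ survives, and is dominated by $A$ otherwise. Hence $L=A-1$.

Our algorithm works with the following abstraction of (1).

**Definition 2** (ranked matrix). Let $X$ be a set of size $n\ge2$, partitioned into nonempty groups $X_1,\dots,X_G$, and let $\gamma\in(0,1]$. A matrix $M\in[0,1]^{X\times X}$ is *$\gamma$-ranked* by $\rho:X\to\mathbb N\cup\{\infty\}$ if, for every $a$ of finite rank and every $j$, there is a distribution $x$ on $X$ with

$$
M(x,b)\ge M(a,b)+\gamma\quad\text{for all } b\in X_j \text{ with }\rho(b)\ge\rho(a).
$$

The learner knows the groups and $\gamma$, queries entries of $M$, and must find an element of infinite rank. Breaking ties among finite ranks preserves Definition 2. We therefore assume that the finite ranks of a ranked matrix are distinct elements of $\{1,\dots,n\}$.

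A *belief* is a distribution supported in a single group. An element $a\in P\subseteq X$ is a *good reply within $P$* to a belief $\pi$ if

$$M(a,\pi)\ge\max_{a'\in P}M(a',\pi)-\gamma/2.$$

We omit "within $P$" when $P=X$. Definition 2 gives the basic implication

$$
a\text{ is a good reply to }\pi\quad\Longrightarrow\quad\rho(a)\ge 1+\min_{b\in\operatorname{supp}\pi}\rho(b). \tag{2}
$$

Finally, let $k=\lceil 8\gamma^{-2}\ln(4n)\rceil$. A distribution is *$k$-uniform* if it is uniform on a multiset of size $k$.

## 4 A Lower Bound on the Number of Distinct Profiles

One might hope to save samples simply by never playing most profiles. At small margins this is impossible.

**Theorem 1.** *Let $p\ge3$ be odd, with $p\le A/2$ and $\Delta\le 1/(16p^2)$. No algorithm that always plays fewer than $pA/8$ distinct profiles finds a $\Delta$-rationalizable profile with probability $0.9$ in every two-player game with $A$ actions per player. This holds even if the feedback is noiseless.*

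In particular, $\Omega(A^2)$ distinct profiles are needed when $\Delta\le 1/(4A^2)$. A saving that holds at every margin must come from estimating most payoffs *less accurately*. We first show how to skip most entries when the margin is moderate relative to the range of the payoffs. Section 6 then uses coarse estimates to reduce every game to that case. All proofs are in the appendix.

## 5 Algorithm

The algorithm maintains a *base* $b\in X$ and tries to increase its rank. A sampling rule proposes a small set $P$ of rows. A verification rule works inside $P$ and either advances the base or finds an element that $P$ should have contained.

We use the parameters

$$
q=\Big(\frac{G^5}{\gamma^9n}\Big)^{1/4},\qquad T=\Big\lceil\frac{6G}{\gamma q}\Big\rceil,\qquad \theta=\frac{\gamma}{6GT},\qquad r=\Big\lceil\frac{\ln(1/q)}{\theta}\Big\rceil,
$$

$$
m=\lce\!\!\phantom{.}\lceil r(k+3)\log_2n\rceil+1,\qquad s=\Big\lceil\frac{4(m+\ln(3/\delta))}{q}\Big\rceil,
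$$

$$
H=\Big\lceil\max\Big\{8m,\ \frac{16n}{mT},\ 8\ln\frac{6T}{\delta}\Big\}\Big\rceil,\qquad \nu=\Big\lceil\log_2\frac{6THn}{\delta}\Big\rceil .
$$

If $q\ge1/2$, we read the whole matrix and iterate best replies $n$ times. This succeeds by (2) and costs $n^2\le2qn^2$ queries. Assume from now on that $q<1/2$.

### 5.1 Verification rule

Let $\Pi$ be a nonempty family of at most $G$ beliefs, each $k$-uniform. Write $\operatorname{supp}\Pi$ for the union of their supports.

- $\Pi$ is a *closed certificate within $P$* if every element of $\operatorname{supp}\Pi$ is a good reply within $P$ to some belief in $\Pi$.
- $\Pi$ is a *certificate from $b$ to $a$ within $P$* if the same holds for every element of $\{a\}\cup(\operatorname{supp}\Pi\setminus\{b\})$.

A certificate is *valid* if it is also a certificate within $X$. Validity can be checked by reading at most $Gk$ columns.

**Lemma 1.** *Every element in the support of a valid closed certificate has infinite rank. A valid certificate from $b$ to $a$ implies $\rho(a)\ge\rho(b)+1$.*

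Certificates may justify their elements circularly. This lets them stay short even when $a$ is far from $b$ in the elimination order.

**Lemma 2.** *Let $b\in S\subseteq P\subseteq X$. There is a certificate within $P$, supported in $S$, that is either closed or leads from $b$ to some $a\in P\setminus S$. It can be found from the entries in $P\times S$.*

One *round* with base $b\in P$ proceeds as follows.

1. Set $S=\{b\}$. For $i=1,\dots,m$, read the unread entries of $P\times S$ and apply Lemma 2. If the certificate is closed, leave the loop. Otherwise call it $\Pi_i$, call its endpoint $a_i$, and add $a_i$ to $S$.
2. If a closed certificate was found, check it. If it is valid, halt and output an element of its support.
3. If no closed certificate was found, check $\Pi_I$ for a uniformly random $I\in\{1,\dots,m\}$. If it is valid, replace $b$ by $a_I$.
4. If the checked certificate is invalid, keep $b$, read all columns of $S$, and return the *miss* supplied by the next lemma.

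**Lemma 3.** *When the check fails, the columns of $S$ determine an element $c\notin P$ with $\rho(c)\ge\rho(b)$.*

The elements $a_1,\dots,a_m$ are distinct, so at most half of them lie within the next $m/2$ ranks. Thus, with probability at least $1/2$, a round halts, returns a miss, or advances by more than $m/2$ ranks.

### 5.2 Sampling rule

A *test* is a triple $(j,a,x)$, where $j$ is a group, $a\in X$, and $x$ is a $k$-uniform distribution on $X$. It *rejects* $c$ if

$$c\in X_j\quad\text{and}\quad M(x,c)<M(a,c)+\gamma/2.$$

A *filter* is a set of at most $r$ tests. An element *passes* a filter if none of its tests rejects it. There are at most $n^{k+2}$ tests, and hence fewer than $2^m$ filters.

Filters can be evaluated in two ways. Reading one column reveals all filters passed by that element. Reading at most $r(k+1)\le m$ rows reveals all elements that pass a given filter.

At the start we draw a multiset $R$ of $s$ independent uniform elements of $X$ and read their columns. Points of $R$ are always counted with multiplicity. A filter is *small* if at most $qs$ points of $R$ pass it.

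The algorithm runs in epochs. In each epoch it records the set $W$ of misses and maintains the set $\mathcal V$ of small filters passed by all of $W$. If $\mathcal V$ becomes empty, it makes a *jump*:

1. Set $Q=R$. While some test rejects no element of $W$ and at least $\theta|Q|$ points of $Q$, delete those points from $Q$.
2. Choose $j$ to maximize the size of $Q_j=Q\cap X_j$. Replace the base by an exact best reply to the uniform distribution on $Q_j$.

A jump needs no new queries, because the columns of $R$ and $W$ are known.

> **Algorithm 1: Filter-and-Certify**
>
> Draw $R$, read its columns, and choose any base $b$. Repeat the following epoch $2T$ times.
>
> 1. Set $W=\emptyset$, and let $\mathcal V$ contain all small filters.
> 2. While $\mathcal V\ne\emptyset$, for at most $H$ iterations:
>    - In the first iteration, and after each miss, draw $\nu$ independent uniform filters from $\mathcal V$. Let the *pool* consist of the elements that pass at least one of them.
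>    - Run a round with $P=\text{pool}\cup\{b\}$.
>    - If it returns a miss $c$, read column $c$, add $c$ to $W$, and remove from $\mathcal V$ the filters that $c$ does not pass.
> 3. If $\mathcal V=\emptyset$, make a jump.
>
> Output the final base.

The next lemma is the central point of the analysis: the sampling rule can run out of filters only a few times.

**Lemma 4.** *Every jump ends at a rank at least as large as the rank at the start of its epoch. Over the whole execution, fewer than $T$ jumps end at a finite rank.*

The new base is a best reply to $Q_j$, so the inequality that later eliminates it must fail on an $\Omega(\gamma)$ fraction of $Q_j$. All future misses satisfy that inequality. Future sets $Q$ therefore nearly avoid those points, even though the algorithm never learns which inequality it is.

Each miss halves $\mathcal V$ with high probability, so there are $O(Tm)$ misses in total. Balancing their cost against the cost of working inside the pool gives our query bound.

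**Theorem 2.** *On a $\gamma$-ranked $n\times n$ matrix with $G$ groups, Filter-and-Certify finds an element of infinite rank with probability at least $1-\delta$, using*

$$\tilde O\big(n^{7/4}G^{5/4}\gamma^{-9/4}\big)$$

*entry queries.*

## 6 Extensions of the Filter-and-Certify Algorithm

### 6.1 Bandit feedback at every margin

A two-player game gives a ranked matrix with two groups and $\gamma=\Omega(\Delta)$. For very small $\Delta$ we need a second reduction, which begins by estimating every payoff to the coarser accuracy $h\Delta$, for a parameter $h$.

If an action has few plausible best responses, we identify a good one directly. The other actions can be divided into $\tilde O(h^2)$ groups, each with a common reply that is within $O(h\Delta)$ of optimal. We subtract that reply's payoff and truncate very negative entries. The resulting matrix has range $O(h\Delta)$ and retains a dominance margin $\Omega(\Delta)$. Its normalized margin is therefore $\Omega(1/h)$, independently of $\Delta$.

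**Theorem 3.** *For every $A$, $\Delta$ and $\delta$, there is an algorithm that finds a $\Delta$-rationalizable profile of any two-player game with probability at least $1-\delta$, using*

$$
\tilde O\left(\frac{\min\{A^{52/27},\ A^{7/4}\Delta^{-9/4}\}}{\Delta^2}\right)
$$

*bandit samples. The algorithm does not need to know $L$.*

For $L=A-1$ the conjectured rate is $A^2/\Delta^2$. Theorem 3 improves on it by a factor of $A^{2/27}$, up to logarithms that do not involve $\Delta$.

**Corollary 1.** *The minimax sample complexity of finding a $\Delta$-rationalizable profile is not $\Theta(LNA/\Delta^2)$. For $N=2$ and $L=A-1$, it is smaller by a factor $A^{\Omega(1)}$, uniformly over $\Delta\in(0,1/2]$.*

### 6.2 Rationalizable equilibria

An $\varepsilon$-coarse correlated equilibrium (CCE) is a distribution on profiles from which neither player gains more than $\varepsilon$ by switching to a fixed action. It is $\Delta$-rationalizable if every profile in its support is.

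The Hedge algorithm in Section 5 of [15] uses iterated best response only to obtain its initial rationalizable profile. From such a profile, its analysis gives a $\Delta$-rationalizable $\varepsilon$-CCE with probability $1-\delta$, using $\tilde O(NA/\Delta^2+NA/\varepsilon^2)$ further samples. Here and in the next corollary, $\tilde O$ also hides logarithms of $1/\Delta$ and $1/\varepsilon$. Substituting Theorem 3 for the initialization gives the following.

**Corollary 2.** *A $\Delta$-rationalizable $\varepsilon$-CCE of a two-player game can be learned with probability at least $1-\delta$ from $\tilde O(A^{52/27}/\Delta^2+A/\varepsilon^2)$ samples.*

## 7 Discussion and conclusion

At every margin, finding a rationalizable profile in a two-player game takes polynomially fewer samples than estimating the game to that margin. The saving uses payoffs in both directions: columns verify progress, while rows reveal which actions are worth examining next.

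This refutes the conjectured rate but does not determine the true one. Uniformly over margins, the exponent of $A$ lies between $1$ and $52/27$, and we do not improve on [15] when $L\le A^{3/4}$. Our learner is centralized, and its searches over filters and certificates do not run in polynomial time. Efficient and uncoupled versions, and a comparable saving for more players, remain to be studied.

## References

1. D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 1983.
2. I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 1994.
3. B. D. Bernheim. Rationalizable strategic behavior. *Econometrica*, 1984.
4. Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. *STOC*, 2024.
5. J. Fearnley and R. Savani. Finding approximate Nash equilibria of bimatrix games via payoff queries. *EC*, 2014.
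6. M. Göös and A. Rubinstein. Near-optimal communication lower bounds for approximate Nash equilibria. *FOCS*, 2018.
7. R. Impagliazzo. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.
8. D. E. Knuth, C. H. Papadimitriou and J. N. Tsitsiklis. A note on strategy elimination in bimatrix games. *Operations Research Letters*, 1988.
9. R. J. Lipton, E. Markakis and A. Mehta. Playing large games using simple strategies. *EC*, 2003.
10. N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.
11. H. B. McMahan, G. J. Gordon and A. Blum. Planning in the presence of cost functions controlled by an adversary. *ICML*, 2003.
12. D. G. Pearce. Rationalizable strategic behavior and the problem of perfection. *Econometrica*, 1984.
13. B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.
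14. O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.
15. Y. Wang, D. Kong, Y. Bai and C. Jin. Learning rationalizable equilibria in multiplayer games. *ICLR*, 2023. Section numbers refer to arXiv:2210.11402; the conjecture is in Section 4.
16. J. Wu, H. Xu and F. Yao. Multi-agent learning for iterative dominance elimination: Formal barriers and new algorithms. *COLT*, 2022. arXiv:2111.05486.

## A Appendix and Proofs

### A.1 Proof of Theorem 1

Give each player $p$ *cycle actions*, indexed by $\mathbb Z_p$, and $A-p$ *spare actions*. Put $\eta=1/(8p^2)$. In a reference game, a cycle action $a$ earns

$$\eta\big(1+((a-b-2)\bmod p)\big)$$

against cycle action $b$, and earns $\eta$ against any spare action. Spare actions always earn zero.

Independently choose a uniform spare action $e$ of player 1, a uniform spare action $f$ of player 2, and a uniform cycle action $j$ of player 2. Modify the reference game by setting

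$$u(e,j)=u(e,f)=u(f,e)=1.$$

We claim that $(e,f)$ is the only $\Delta$-rationalizable profile.

All other spare actions are eliminated in the first round. For a cycle action $a$, let $x$ put weight $\lambda=1/(4p)$ on its owner's remaining spare action and weight $1-\lambda$ on $a+1$. The advantage of $x$ over $a$ is at least:

- $(1-\lambda)\eta-\lambda p\eta\ge\eta/2$ against any cycle action other than $a-1$;
- $\lambda(1-\eta)\ge\eta/2$ against the opponent's remaining spare action;
- $\lambda-p\eta\ge\eta/2$ against $j$, if $a$ belongs to player 1.

Since $\eta/2\ge\Delta$, player 1's action $j+1$ is eliminated by round two. Whenever a cycle action $a$ is eliminated, the other player's action $a+1$ is eliminated by the next round. Since $p$ is odd, this reaches all $2p$ cycle actions. The actions $e$ and $f$ are mutual best responses, which proves the claim.

Fix the algorithm's coins and consider its run on the reference game. Any fixed profile is one of $(e,j)$ and $(e,f)$ with probability at most $1/(p(A-p))\le2/(pA)$. The run therefore meets a modified profile with probability at most $1/4$. If it does not, the modified game produces the same output, and this fixed output equals $(e,f)$ with probability at most $1/9$. The average success probability is at most $1/4+1/9<0.9$. ∎

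### A.2 Proofs for ranked matrices

We use the following fact [2, 9]. For any distribution $y$ on $X$, there is a $k$-uniform distribution $y'$ supported in $\operatorname{supp}y$ such that

$$
\max_{a\in X}|M(a,y')-M(a,y)|\le\gamma/4. \tag{3}
$$

Indeed, for the empirical distribution of $k$ independent samples, Hoeffding's inequality bounds the failure probability by $2n\exp(-k\gamma^2/8)\le1/2$. The same fact holds with rows and columns exchanged.

#### A.2.1 Proof of Lemma 1

For a closed certificate, apply (2) to an element of minimum rank in its support. That rank must be infinite.

For a certificate from $b$ to $a$, choose $c$ of minimum rank in $\{a\}\cup(\operatorname{supp}\Pi\setminus\{b\})$. If $\rho(c)=\infty$, then $\rho(a)=\infty$. Otherwise (2) gives an element of $\operatorname{supp}\Pi$ with rank below $\rho(c)$. This element can only be $b$, so $\rho(a)\ge\rho(c)\ge\rho(b)+1$. ∎

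#### A.2.2 Proof of Lemma 2

Define $\phi:P\to S$ by $\phi(a)=a$ for $a\in S$ and $\phi(a)=b$ otherwise. For a distribution $x$ on $P$, let $y$ be its image under $\phi$. Let $B_j(x)$ be the set of distributions $z$ on $P$ that maximize

$$\sum_{c\in S\cap X_j}y(c)M(z,c).$$

Consider the correspondence

$$
\Phi(x)=\Big\{\sum_{j=1}^G y(X_j)\,z_j\ :\ z_j\in B_j(x)\text{ for every }j\Big\}.
$$

Its values are nonempty convex sets of distributions on $P$. Its graph is closed: along a convergent sequence, pass to a subsequence on which every $z_j$ converges, and use continuity of the objectives. Kakutani's fixed-point theorem gives $x\in\Phi(x)$.

Every element of $\operatorname{supp}x$ is then an exact best reply within $P$ to $y(\cdot\mid X_j)$, for some $j$ with $y(X_j)>0$. Approximate each of these conditional distributions using (3), and let $\Pi$ be the resulting family. Every element of $\operatorname{supp}x$ is a good reply within $P$ to a belief in $\Pi$, and

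$$\operatorname{supp}\Pi\subseteq\phi(\operatorname{supp}x)\subseteq S.$$

If $\operatorname{supp}x\subseteq S$, then $\operatorname{supp}\Pi\subseteq\operatorname{supp}x$, so $\Pi$ is closed. Otherwise choose $a\in\operatorname{supp}x\setminus S$. Since $\operatorname{supp}\Pi\setminus\{b\}\subseteq\operatorname{supp}x$, the family $\Pi$ is a certificate from $b$ to $a$.

There are finitely many possible certificates, and each can be tested using only $P\times S$. Exhaustive search finds one. ∎

#### A.2.3 Proof of Lemma 3

For each generated $a_i$, fix a belief $\pi_i\in\Pi_i$ to which it is a good reply within $P$. This belief is supported in $\{b,a_1,\dots,a_{i-1}\}$.

Suppose first that some $a_i$ is not a good reply to $\pi_i$ within $X$. Take the first such $i$ and set $\pi=\pi_i$. By induction and (2), all of $b,a_1,\dots,a_{i-1}$ have rank at least $\rho(b)$.

If there is no such $i$, the same induction covers all of $S$. The failed check supplies an element and a belief $\pi$, supported in $S$, such that the element is a good reply to $\pi$ within $P$ but not within $X$.

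In both cases $\pi$ is supported on ranks at least $\rho(b)$, and

$$\max_{a\in X}M(a,\pi)>\max_{a\in P}M(a,\pi).$$

An exact best reply $c$ to $\pi$ is therefore outside $P$, and $\rho(c)\ge\rho(b)$ by (2). Finding $\pi$ and $c$ uses only the columns of $S$. ∎

#### A.2.4 Proof of Lemma 4

For each $a$ of finite rank and each group $j$, approximate the distribution in Definition 2 by a $k$-uniform one, using (3) for rows. This gives a test $\tau(j,a)$ that rejects no element of rank at least $\rho(a)$. Fix these tests for the analysis.

Consider a jump in an epoch that began at $b_0$. By Lemmas 1 and 3, every element of $W$ has rank at least $\rho(b_0)$.

*The remaining set is large.* Each deletion multiplies $|Q|$ by at most $1-\theta$, and $(1-\theta)^r\le q$. If $|Q|$ ever fell to $qs$ or below, it would first do so within $r$ deletions. The tests used would then form a small filter passed by all of $W$, contradicting $\mathcal V=\emptyset$. Hence the loop terminates with

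$$
|Q_j|\ge|Q|/G>qs/G. \tag{4}
$$

*Old tests reject little of it.* If $a$ has finite rank and $\rho(a)\le\rho(b_0)$, then no test $\tau(j',a)$ rejects an element of $W$. Since the loop has terminated, the number of points of $Q$ rejected by such a test is less than

$$
\theta|Q|\le\frac{\gamma}{6T}|Q_j|. \tag{5}
$$

*The new test rejects much of it.* Let $w$ be the new base, and suppose that its rank is finite. Write $\tau(j,w)=(j,w,x)$, and let $f$ be the fraction of $Q_j$ that it rejects. Since $w$ is a best reply to the uniform distribution $\pi$ on $Q_j$,

$$
0\ge M(x,\pi)-M(w,\pi)\ge(1-f)\frac\gamma2-f.
$$

Consequently

$$
f\ge\frac{\gamma}{2+\gamma}\ge\frac\gamma3. \tag{6}
$$

Comparing (5) and (6) shows that a finite-rank $w$ satisfies $\rho(w)>\rho(b_0)$. This proves the first assertion. Together with Lemma 1, it shows that the ranks at the starts of epochs never decrease.

Suppose that $T$ jumps end at finite ranks, and associate with each its test $\tau(j,w)$. At any one of these jumps, the endpoints of all earlier jumps have rank at most $\rho(b_0)$. By (5), their tests together reject at most $\gamma|Q_j|/6$ points of $Q_j$. By (4) and (6), the new test therefore rejects more than $\gamma qs/(6G)$ points of $R$ that none of the earlier tests rejects.

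The $T$ tests would then reject more than $T\gamma qs/(6G)\ge s$ points of $R$, which is impossible. ∎

#### A.2.5 Proof of Theorem 2

Call a round *slow* if it moves the base from $b$ to a finite rank in $(\rho(b),\rho(b)+m/2]$. We use three events.

1. *Every small filter is passed by at most $2qn$ elements of $X$.* A fixed filter passed by more than $2qn$ elements is small with probability at most $e^{-qs/4}$, by the Chernoff bound. The event fails with probability at most $2^me^{-qs/4}\le\delta/3$.

2. *Every pool contains each element that passes at least half of the current $\mathcal V$.* Given the history, a particular such element is omitted with probability at most $2^{-\nu}$. There are at most $2TH$ pools, so the event fails with probability at most $2THn2^{-\nu}\le\delta/3$.

3. *Every epoch has at most $3H/4$ slow rounds.* The candidates $a_1,\dots,a_m$ are distinct, and finite ranks are distinct. Thus a round is slow with conditional probability at most $1/2$. Count rounds that are never run as not slow. The Azuma–Hoeffding inequality bounds the failure probability by $2Te^{-H/8}\le\delta/3$.

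Assume that all three events hold.

**Correctness.** An output from a valid closed certificate has infinite rank by Lemma 1. Suppose instead that all $2T$ epochs finish and that the final base has finite rank. By Lemma 4, the ranks at epoch boundaries are nondecreasing, so all are finite. Fewer than $T$ epochs end with a jump.

A miss lies outside the pool, so it removes more than half of $\mathcal V$ by the second event. Initially $|\mathcal V|<2^m$. Each epoch therefore has at most $m\le H/8$ misses.

An epoch without a jump runs all $H$ rounds. At least $H/8$ of them move the base and are not slow, so the epoch increases the rank by more than $Hm/16\ge n/T$. More than $T$ epochs have no jump, and their total increase exceeds $n$. This is a contradiction.

**Query cost.** By the first event, every set $P$ has at most $2\nu qn+1$ elements. Note also that $qn\ge1$. The costs are:

| Operation | Number of times | Queries each time |
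|---|---|---|
| Read the columns of $R$ | $1$ | $sn$ |
| Generate candidates | at most $2TH$ | $O(m\nu qn)$ |
| Check a certificate | at most $2TH$ | at most $Gkn$ |
| Find and record a miss | at most $2Tm$ | at most $(m+2)n$ |
| Construct a pool | at most $2T(m+1)$ | at most $\nu mn$ |

The parameter choices give $Gk=O(mq)$, $s=\tilde O(Tm)$ and $TH=\tilde O(Tm+n/m)$. The total is therefore

$$\tilde O(qn^2+Tm^2n).$$

Moreover,

$$
T=O\Big(\frac{G}{\gamma q}\Big),\qquad m=\tilde O\Big(\frac{G^2}{\gamma^4q}\Big),\qquad Tm^2=\tilde O\Big(\frac{G^5}{\gamma^9q^3}\Big)=\tilde O(qn).
$$

The total is thus $\tilde O(qn^2)=\tilde O(n^{7/4}G^{5/4}\gamma^{-9/4})$. Since $q<1/2$ implies $G\le n$ and $1/\gamma\le n$, the hidden logarithms involve only $n$ and $1/\delta$. Stopping with an arbitrary output when this budget is exceeded makes the query bound hold on every execution. ∎

### A.3 Proof of Theorem 3

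Let $X$ be the union of the two action sets. It suffices to find one action of infinite rank. By (1), a reply to that action within $\Delta/4$ of optimal also has infinite rank, and one can be found with $\tilde O(A/\Delta^2)$ further samples.

Let $\hat u(a,b)$ be the average of $\lceil32\Delta^{-2}\ln(16A^2/\delta)\rceil$ observations. The algorithm collects this *fine estimate* only when it is first needed. For the analysis, imagine all these observations drawn in advance. With probability at least $1-\delta/4$, all fine estimates have error at most $\Delta/8$. Assume that this event holds.

We first prove the bound $\tilde O(A^{52/27}/\Delta^2)$ when $\Delta\le A^{-1/27}$. Put $h=A^{1/27}$, so that $h\Delta\le1$.

**Step 1: coarse estimates.** Using separate observations, obtain estimates $\tilde u$ of all payoffs that are accurate to $h\Delta$ with probability at least $1-\delta/4$. This takes $\tilde O(A^2/(h^2\Delta^2))$ samples. Assume that they are accurate. For each action $b$, form a shortlist of opposing actions,

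$$
C(b)=\Big\{a:\tilde u(a,b)\ge\max_{a'}\tilde u(a',b)-2h\Delta\Big\}.
$$

It contains every true best response, and each of its members is within $4h\Delta$ of optimal. Call $b$ *light* if $|C(b)|\le A/h^2$, and *heavy* otherwise.

**Step 2: light actions.** For each light $b$, choose a successor that maximizes $\hat u(\cdot,b)$ over $C(b)$. The total cost is $\tilde O(A^2/(h^2\Delta^2))$. The successor is within $\Delta/4$ of optimal, so its rank is at least $\rho(b)+1$ by (1).

If the successor relation has a cycle, its members have infinite rank and we are done. Otherwise, let $\kappa(b)$ be the first heavy action reached from $b$, with $\kappa(b)=b$ for heavy $b$. Then

$$\rho(\kappa(b))\ge\rho(b). \tag{7}$$

**Step 3: groups.** In any set of heavy actions of one player, some opposing action belongs to at least a $1/h^2$ fraction of the shortlists. Choose it as the *anchor* of those heavy actions, remove them, and repeat. Doing this for both players uses

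$$G\le2(h^2\ln A+1)$$

anchors. Partition $X$ by assigning $b$ to the anchor of $\kappa(b)$.

**Step 4: truncation.** Put $B=5h\Delta$. For $b$ in the group with anchor $z$, and for $a$ belonging to the same player as $z$, define

$$d(a,b)=\hat u(a,\kappa(b))-\hat u(z,\kappa(b)).$$

Let $M_0(a,b)$ be $d(a,b)$ clipped to $[-B,B]$. For $a$ belonging to the other player, set $M_0(a,b)=-B$. Since $d(a,b)\le4h\Delta+\Delta/4\le B$, clipping never decreases an entry. Also $M_0(z,b)=0$.

We claim that $M=(M_0+B)/(2B)$ is ranked by the game's rank function, with

$$\gamma=\frac1{40h}.$$

Fix an action $a$ of finite rank and a group with anchor $z$. If $a$ and $z$ belong to different players, then $z$ exceeds $a$ by $B$ in $M_0$ throughout the group.

Otherwise, take $x_a$ from (1) and set

$$x=(1-\lambda)x_a+\lambda z,\qquad\lambda=\frac{\Delta}{4B}=\frac1{20h}.$$

Let $b$ be in this group, with $\rho(b)\ge\rho(a)$. By (1), (7) and the accuracy of the fine estimates,

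$$M_0(x_a,b)\ge\max\{d(a,b)+3\Delta/4,\ -B\}.$$

If $d(a,b)\ge-B$, then

$$M_0(x,b)-M_0(a,b)\ge(1-\lambda)\frac{3\Delta}{4}-\lambda B\ge\frac\Delta4.$$

If $d(a,b)<-B$, then

$$M_0(x,b)-M_0(a,b)\ge-(1-\lambda)B+B=\frac\Delta4.$$

Dividing by $2B$ proves the claim.

**Step 5: total cost.** The matrix $M$ is determined by the estimates and is independent of the coins of Filter-and-Certify. Each query needs at most two fine estimates. Apply Theorem 2 with failure probability $\delta/2$. The overall failure probability is at most $\delta$, and the number of samples is

$$
\tilde O\left(\frac{A^2/h^2+A^{7/4}(h^2)^{5/4}h^{9/4}}{\Delta^2}\right)
=\tilde O\left(\frac{A^{52/27}}{\Delta^2}\right).
$$

**The second bound.** For any $\Delta$, we can instead omit Steps 1–3. Set $h=1/\Delta$ and $\kappa(b)=b$. Use the two action sets as groups, each with an arbitrary opposing action as its anchor. Now $d(a,b)\le1\le B$, so Step 4 applies unchanged with $G=2$ and $\gamma=\Delta/40$. Theorem 2 gives $\tilde O(A^{7/4}\Delta^{-9/4}/\Delta^2)$ samples.

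When $\Delta>A^{-1/27}$, we have

$$A^{7/4}\Delta^{-9/4}\le A^{11/6}\le A^{52/27},$$

so the first bound holds in this range as well. Running the variant with the smaller bound proves the theorem. ∎
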